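# STRESS CONVERGENCE AND GENERIC RECOVERY OF RIGID ZONES IN REGULARIZED STEADY BINGHAM FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether regularized Bingham models reproduce the stress and the rigid zones of the exact model, for steady creeping flows in two and three dimensions and for laminar pipe flows. For a class of laws that includes those of Papanastasiou and Bercovier–Engelman and the bi-viscosity (Huber) law, the stresses converge strongly for all data. For the first two laws, the computed rigid zones converge in measure outside the set where every admissible stress is exactly at yield. We prove that this set is null for a Baire generic continuous flow curve or yield stress field. For almost every force, in the sense of prevalence, its intersection with the interior of the rigid zone is null. The bi-viscosity law behaves in the opposite way. In every pipe, and for almost every $C^1$ force that produces a flow, it reports as yielded a part of the plug whose area stays bounded away from zero. Examples show that exceptional data exist, and that convergence in measure cannot in general be replaced by Hausdorff convergence.

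**Mathematics Subject Classification.** 76A05, 47J20, 49J40, 49K40, 65K15.

*Keywords and phrases.* Bingham fluids, variational inequalities of second kind, regularization, yield surfaces, strict complementarity.

## 1. INTRODUCTION

A Bingham material moves rigidly wherever its stress does not exceed a threshold $g$. Locating these rigid zones is often the main purpose of a simulation. For the classical theory we refer to [11,18,21].

Most computations replace the constitutive law by a regularized one, depending on a large parameter $\gamma$. The usual choices are the global regularizations of Bercovier and Engelman [6] (see also [18]) and of Papanastasiou [23], and the bi-viscosity law [22]. De los Reyes and González [9] obtain the last one by Tikhonov regularization of the dual problem. They follow the resulting primal-dual path to very large $\gamma$ and display the final inactive set. A regularized fluid is viscous at every stress, so its rigid zone is read off as the set where the stress is at most $g$.

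The regularized velocities are known to converge. This does not settle the behavior of the stress, which the exact model leaves undetermined in the rigid zone. Frigaard and Nouar [13] pointed out that nothing guarantees the convergence of the computed yield surfaces; see also [7,24]. Weak convergence results for the stress are given for particular laws in [9], Theorem 2.5, and in [15], where it is noted that convergence might fail for the usual smooth laws. The recent preprint [28] recovers the plug by thresholding the shear rate, and records that the general question is still open.

In this paper we prove the following results for steady flows in bounded Lipschitz domains.

1. For the three laws above and all data, the stresses converge strongly. The limit minimizes an explicit convex functional over the admissible stresses (Theorem 3.1).
2. For the two global regularizations, the computed rigid zones converge in measure outside a *critical set*, which depends only on the exact problem (Theorem 3.2).
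3. The critical set is null for a Baire generic continuous flow curve, and for a Baire generic continuous yield stress field (Theorem 4.1). For a fixed material and almost every force, its part in the interior of the rigid zone is null (Theorem 4.5).
4. In every pipe, for almost every $C^1$ force that produces a flow, the inactive sets of [9] do not converge to the rigid zone (Theorem 5.4).

Thus, for almost every such pipe flow, the global regularizations recover the interior of the plug and the local one does not, although only the local one is exact at large shear rates.

The first result applies the selection principle for penalty and viscosity methods [2,3]. For the bi-viscosity law it is the classical Tikhonov selection of the element of least norm. The third is a statement of generic strict complementarity. Such results are known in finite dimensions [10], but here there is a continuum of constraints, whose slack cannot be expected to be uniform. The fourth uses a local stress estimate of a kind known in plasticity [4], and an overdetermined condition related to Serrin's problem [26]. We do not prove that the critical set is null for particular benchmark data, such as the lid-driven cavity.

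Section 2 states the problem and defines the critical set. Section 3 identifies the limit of the primal-dual path. Section 4 contains the genericity results, and Section 5 treats the local regularization in pipes. Section 6 gives two examples which show the limits of the results. A local estimate is proved in the Appendix.

## 2. PROBLEM STATEMENT AND REGULARIZATION

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We treat two problems together.

- *Pipe flow.* Here $d=2$, $V:=H_0^1(\Omega)$, $Dv:=\nabla v$, $\mathbb M:=\mathbb R^2$ and $y_D:=0$.
- *Creeping flow.* Here $d\in\{2,3\}$, $V:=\{v\in H_0^1(\Omega)^d:\operatorname{div}v=0\}$, $Dv$ is the symmetric gradient, and $\mathbb M$ is the space of symmetric traceless matrices. The boundary datum is a solenoidal field $y_D\in H^1(\Omega)^d$.

The Euclidean product is written $\langle\cdot,\cdot\rangle$. The symbol $(\cdot,\cdot)$ denotes both the $L^2$ product and the pairing of $V^*$ with $V$. We norm $V$ by $\|Dv\|_2$, and write $|E|$ for the measure of a set $E$.

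Let $\mu>0$, $f\in V^*$ and $g\in L^\infty(\Omega)$ with $g\ge g_0>0$. At shear rate $s>0$ the stress has modulus $g+\mu s+k(s)$, where $k$ is bounded, continuous and nondecreasing, with $k(0)=0$. The Bingham fluid corresponds to $k=0$; other choices are needed only in Section 4.1. Put $a(\xi):=\mu\xi+k(|\xi|)\xi/|\xi|$, with the convention $0/|0|=0$. Then

$$\langle a(\xi)-a(\zeta),\xi-\zeta\rangle\ge\mu|\xi-\zeta|^2 .$$

The flow is described by a velocity $y\in y_D+V$ and a multiplier $q\in L^\infty(\Omega;\mathbb M)$ such that

$$
\begin{cases}
(a(Dy)+q,Dv)=(f,v)&\text{for all }v\in V,\\
|q|\le g,\quad \langle q,Dy\rangle=g|Dy|&\text{a.e. in }\Omega .
\end{cases}\tag{$\mathcal S$}
$$

This is the optimality system of a strongly convex minimization problem. By convex duality [12], $y$ exists and is unique, and the set $\mathcal Q$ of multipliers is nonempty, convex, bounded and closed in $L^2$.

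### 2.1. The multipliers

Choose $q_n\in\mathcal Q$ such that $|\{|q_n|<g\}|$ tends to its supremum over $\mathcal Q$, and put $\hat q:=\sum_{n\ge1}2^{-n}q_n\in\mathcal Q$. Then $\hat q$ attains the supremum. Considering $(q+\hat q)/2$, we see that $\{|q|<g\}\subset\{|\hat q|<g\}$, up to a null set, for every $q\in\mathcal Q$.

**Definition 2.1.** The *rigid zone* is $\mathcal R=\mathcal R(y):=\{Dy=0\}$. Its *interior* $\mathcal R^\circ$ is the largest open subset of $\Omega$ in which $Dy=0$ a.e. The *critical set* is

$$\mathcal C:=\{x\in\mathcal R:|\hat q(x)|=g(x)\}.$$

Thus $\mathcal C$ is the part of the rigid zone where every multiplier is at yield. If $Dy$ is continuous, then $\mathcal R\setminus\mathcal R^\circ$ is the exact yield surface.

**Lemma 2.2.** *If $y'$ is the velocity for the data $(f',g',k')$, then*

$$\mu\|D(y'-y)\|_2\le\|f'-f\|_{V^*}+\|g'-g\|_2+|\Omega|^{1/2}\|k'-k\|_\infty .$$

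*If $z_n\to y$ in $H^1$, then $|\mathcal R(z_n)\setminus\mathcal R(y)|\to0$. In particular, $|\mathcal R|$ is an upper semicontinuous function of the data.*

*Proof.* Subtract the two equations, test with $y'-y$, and use

$$\langle q'-q,Dy'-Dy\rangle\ge(g'-g)(|Dy'|-|Dy|).$$

The second claim follows from $|\{Dz_n=0,\ |Dy|>t\}|\le t^{-2}\|D(z_n-y)\|_2^2$ for $t>0$. $\square$

**Lemma 2.3.** *Let $z\in y_D+V$ and $p\in L^\infty(\Omega;\mathbb M)$ satisfy the first equation of $(\mathcal S)$, with $|p|\le g$. Set $\eta(z,p):=\int_\Omega(g|Dz|-\langle p,Dz\rangle)\,dx$. Then, for every $q\in\mathcal Q$,*

$$\mu\|D(z-y)\|_2^2\le(q-p,Dz)=\eta(z,p)-\int_\Omega\big(g|Dz|-\langle q,Dz\rangle\big)\,dx. \tag{2.1}$$

*If $(z_n,p_n)$ are such pairs and $\eta(z_n,p_n)\to0$, then $z_n\to y$ in $H^1$ and every weak accumulation point of $(p_n)$ belongs to $\mathcal Q$.*

*Proof.* Testing the difference of the equations with $z-y$ gives

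$$\mu\|D(z-y)\|_2^2\le(q-p,Dz)-(q-p,Dy).$$

Since $\langle q-p,Dy\rangle=g|Dy|-\langle p,Dy\rangle\ge0$, we obtain (2.1), and hence $z_n\to y$. A weak accumulation point $\bar p$ satisfies the equation and $|\bar p|\le g$. Moreover, $(\bar p,Dy)=\lim(p_n,Dz_n)=\int_\Omega g|Dy|\,dx$. Therefore $\bar p\in\mathcal Q$. $\square$

### 2.2. Regularization

Except in Theorem 4.7, we use the following class of laws.

**Assumption 2.4.** The function $\Phi:[0,\infty)\to[0,1]$ is continuous and nondecreasing, vanishes at $0$, and is strictly increasing on $\{\Phi<1\}$. Moreover,

$$\kappa:=\int_0^\infty(1-\Phi(s))\,ds<\infty .$$

We call $\Phi$ *saturating* if it attains the value $1$.

For $\gamma>0$, let $y_\gamma\in y_D+V$ be the unique solution of

$$
\begin{cases}
(\sigma_\gamma,Dv)=(f,v)\quad\text{for all }v\in V,\\[2pt]
\sigma_\gamma=a(Dy_\gamma)+q_\gamma,\qquad q_\gamma=g\,\Phi(\gamma|Dy_\gamma|)\dfrac{Dy_\gamma}{|Dy_\gamma|}.
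\end{cases}\tag{$\mathcal S_\gamma$}
$$

The *computed rigid zone* is $\mathcal R_\gamma:=\{|\sigma_\gamma|\le g\}$.

The Papanastasiou law $\Phi(s)=1-e^{-s}$ and the Bercovier–Engelman law $\Phi(s)=s/\sqrt{1+s^2}$ are not saturating. For constant $g$, the bi-viscosity law of [9] is the saturating law $\Phi(s)=\min(1,s/g)$.

Since $s(1-\Phi(s))\le\kappa$, we have $\eta(y_\gamma,q_\gamma)\le\kappa\|g\|_1/\gamma$. Consequently, (2.1) yields

$$\mu\|D(y_\gamma-y)\|_2^2+\int_\Omega(g-|q|)\,|Dy_\gamma|\,dx\le\frac{\kappa\|g\|_1}{\gamma},\quad\text{for all }q\in\mathcal Q. \tag{2.2}$$

## 3. THE LIMIT OF THE PRIMAL-DUAL PATH

### 3.1. The stress

For $0\le t\le1$ and $|q|\le g$, define

$$h(t):=\int_0^t\Phi^{-1}(\tau)\,d\tau,\qquad H(q):=\int_\Omega g\,h(|q|/g)\,dx .$$

We have $h(1)=\kappa$, and $\xi\mapsto h(|\xi|)$ is continuous and strictly convex on the closed unit ball. Hence $H$ has a unique minimizer $q^\dagger$ in $\mathcal Q$.

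**Theorem 3.1.** *As $\gamma\to\infty$, $q_\gamma\to q^\dagger$ strongly in $L^p$ for every $p<\infty$, and $\sigma_\gamma\to a(Dy)+q^\dagger$ strongly in $L^2$.*

*Proof.* For $s\ge0$ and $t\in[0,1]$ we have $h(t)-h(\Phi(s))\ge s(t-\Phi(s))$. This also holds if $\Phi(s)=1$, because then $\Phi^{-1}\le s$ on $[0,1)$. Take $s=\gamma|Dy_\gamma|$ and $t=|q^\dagger|/g$. By (2.1),

$$H(q^\dagger)-H(q_\gamma)\ge\gamma\,(q^\dagger-q_\gamma,Dy_\gamma)\ge0 .$$

By Lemma 2.3 and weak lower semicontinuity, every weak accumulation point of $q_\gamma$ minimizes $H$ over $\mathcal Q$. Thus $q_\gamma\rightharpoonup q^\dagger$ and $H(q_\gamma)\to H(q^\dagger)$. Lower semicontinuity applied to the midpoints now gives

$$\tfrac12H(q_\gamma)+\tfrac12H(q^\dagger)-H\big(\tfrac12(q_\gamma+q^\dagger)\big)\to0 .$$

The integrand of this expression is nonnegative. By strict convexity and compactness of the unit ball, it is at least $c(\delta)>0$ wherever $|q_\gamma-q^\dagger|\ge\delta$. Hence $q_\gamma\to q^\dagger$ in measure. The claims follow, since $|q_\gamma|\le g$ and $y_\gamma\to y$ in $H^1$. $\square$

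### 3.2. The rigid zone

**Theorem 3.2.** *For every $\Phi$, $|\mathcal R_\gamma\setminus\mathcal R|\to0$ as $\gamma\to\infty$. If $\Phi$ is not saturating, then*

$$|(\mathcal R_\gamma\,\triangle\,\mathcal R)\setminus\mathcal C|\to0 .$$

*Proof.* Outside $\mathcal R$ we have $|a(Dy)+q^\dagger|>g$, so the first claim follows from Theorem 3.1.

Let $K_\delta:=\{|\hat q|\le g-\delta\}$. As $\delta\downarrow0$, these sets exhaust $\mathcal R\setminus\mathcal C$. For $N>0$, (2.2) gives

$$|\{x\in K_\delta:\gamma|Dy_\gamma|>N\}|\le\frac{\kappa\|g\|_1}{\delta N}. \tag{3.1}$$

At the points where $\gamma|Dy_\gamma|\le N$,

$$|\sigma_\gamma|\le\mu N/\gamma+k(N/\gamma)+g\,\Phi(N).$$

As $\Phi(N)<1$, the right hand side is less than $g$ for large $\gamma$. Hence $\limsup|K_\delta\setminus\mathcal R_\gamma|$ is bounded by the right hand side of (3.1). Let $N\to\infty$ and then $\delta\to0$. $\square$

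**Remark 3.3.** For $k=0$ one may choose $N$ from $\mu N/\gamma=g_0(1-\Phi(N))$. If some multiplier satisfies $|q|\le g-\delta$ on a set $K$, this gives $|K\setminus\mathcal R_\gamma|=O(1/\log\gamma)$ for the Papanastasiou law and $O(\gamma^{-1/3})$ for the Bercovier–Engelman law.

## 4. GENERIC STRICT COMPLEMENTARITY

In this section we estimate the critical set. The domain, the viscosity $\mu$ and the boundary datum are arbitrary but fixed.

### 4.1. Perturbation of the material

Fix $f\in V^*$ and consider two spaces of materials.

- $\mathcal M_1$ consists of the homogeneous flow curves, that is, the pairs $(g,k)$ with $g>0$ constant. The distance is $|g-g'|+\|k-k'\|_\infty$.
- $\mathcal M_2$ consists of the Bingham fluids ($k=0$) with $g\in C(\overline\Omega)$ and $\min g>0$. The distance is $\|g-g'\|_\infty$.

Both are open subsets of complete metric spaces.

**Theorem 4.1.** *Let $i\in\{1,2\}$. At every point of $\mathcal M_i$ where the volume $|\mathcal R|$ is a continuous function of the material, we have $|\mathcal C|=0$. These points form a dense $G_\delta$ subset of $\mathcal M_i$. At each of them, $|\mathcal R_\gamma\triangle\mathcal R|\to0$ for every non-saturating $\Phi$.*

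*Proof.* By Lemma 2.2, $|\mathcal R|$ is upper semicontinuous, so its points of continuity form a dense $G_\delta$ set. In view of Theorem 3.2, it suffices to show that arbitrarily small changes of the material reduce the rigid volume by almost $|\mathcal C|$.

Fix $0<\delta<g_0$ and put $\phi_n(s):=\min(1,ns)$. Let $(z_n,r_n)$ solve $(\mathcal S)$ for the material $(g-\delta,\,k+\delta\phi_n)$. This material is weaker than the given one only at shear rates below $1/n$. Define

$$p_n:=r_n+\delta\,\phi_n(|Dz_n|)\frac{Dz_n}{|Dz_n|}.$$

Then $(z_n,p_n)$ satisfies the first equation of the original system, and

$$|p_n|\le g-\delta\chi_{\mathcal R(z_n)},\qquad \eta(z_n,p_n)\le\delta|\Omega|/n .$$

By Lemma 2.3, $z_n\to y$. Along a subsequence, $p_n\rightharpoonup q\in\mathcal Q$ and $\chi_{\mathcal R(z_n)}\rightharpoonup\theta$, with $0\le\theta\le1$. The pointwise inequality is convex, so $|q|\le g-\delta\theta$. Hence $\theta=0$ on $\mathcal C$. By Lemma 2.2, also $\theta=0$ outside $\mathcal R$. Along this subsequence, therefore,

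$$\lim|\mathcal R(z_n)|\le|\mathcal R|-|\mathcal C|. \tag{4.1}$$

In $\mathcal M_1$ the perturbed materials are within distance $2\delta$ of the given one, and this case is proved.

For $\mathcal M_2$, note that $(z_n,p_n)$ also solves $(\mathcal S)$ with $k=0$ and the yield stress

$$g_n:=g-\delta+\delta\,\phi_n(|Dz_n|),\qquad g-\delta\le g_n\le g .$$

Approximate $g_n$ in $L^2$ by continuous functions with the same bounds. By Lemma 2.2, one of them has a rigid zone of measure at most $|\mathcal R(z_n)|+1/n$. We conclude again from (4.1). $\square$

### 4.2. Perturbation of the force

We now fix the material. Let $X$ be $L^d(\Omega)$ or $C^m(\overline\Omega)$, $0\le m<\infty$, with scalar or vector values as appropriate. For $X=L^d(\Omega)$ we set $m:=0$.

**Definition 4.2.** A Borel set $N\subset X$ is *Haar null* if there is a Borel probability measure on $X$ which vanishes on all translates of $N$. A set is *negligible* if it is contained in a Borel set that is both Haar null and meagre.

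Countable unions of negligible sets are negligible (see [5], Chap. 6). The complements of Haar null sets are the prevalent sets of [20].

Write $y(f)$ for the velocity produced by $f$. For a ball $B\Subset\Omega$, let

$$F_B:=\{f\in X: Dy(f)=0\text{ a.e. in }B\}.$$

This set is closed by Lemma 2.2. For $p\in C_c^\infty(B;\mathbb M)$ put $z_p:=-\operatorname{div}p$, so that $(z_p,v)=(p,Dv)$. Given $f$ and a multiplier $q$, define

$$G(v):=\int_{\mathcal R}\big(g|Dv|-\langle q,Dv\rangle\big)\,dx,\qquad v\in V .$$

The integrand is nonnegative.

**Lemma 4.3.** *Let $p\in C_c^\infty(B;\mathbb M)$. If $f$ and $f+z_p$ belong to $F_B$, then $y(f+tz_p)=y(f)$ for $0\le t\le1$, and $(p,Dv)\le G(v)$ for all $v\in V$.*

*Proof.* Let $(y',q')$ correspond to $f+z_p$. Monotonicity gives

$$\mu\|D(y'-y)\|_2^2\le(p,D(y'-y))=0 .$$

So $y'=y$, and $(1-t)q+tq'$ is a multiplier for $f+tz_p$. Since $q'=q$ outside $\mathcal R$, we have $(p,Dv)=(q'-q,Dv)\le G(v)$. $\square$

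The next result converts stability under smooth loads into a uniform stress margin.

**Proposition 4.4.** *Let $B=B_{4\rho}\Subset\Omega$, with concentric balls $B_s$. Suppose that $f\in L^d(\Omega)$, that $Dy=0$ a.e. in $B$, and that for some $C_0$ and $N\in\mathbb N$,*

$$|(p,Dv)|\le C_0\|p\|_{C^N}\,G(v),\quad\text{for all }p\in C_c^\infty(B_{3\rho};\mathbb M),\ v\in V. \tag{4.2}$$

*Then there are $q'\in\mathcal Q$ and $\delta>0$ with $|q'|\le g-\delta$ a.e. in $B_\rho$.*

*Proof.* The proof is given in the Appendix. $\square$

**Theorem 4.5.** *For all $f\in X$ outside a negligible set, the following holds. For each compact $K\subset\mathcal R^\circ$ there are $q\in\mathcal Q$ and $\delta>0$ with $|q|\le g-\delta$ a.e. in $K$. In particular, $|\mathcal C\cap\mathcal R^\circ|=0$, and for every non-saturating $\Phi$,*

$$|\mathcal R^\circ\setminus\mathcal R_\gamma|+|\mathcal R_\gamma\setminus\mathcal R|\to0 .$$

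*Proof.* Fix $B=B_{4\rho}\Subset\Omega$ and $\psi\in C_c^\infty(B)$ with $\psi=1$ on $B_{3\rho}$. Let $(e_j)$ be the real, $\mathbb M$-valued trigonometric orthonormal basis on a cube containing $B$, ordered by frequency. Set

$$p_j:=\psi e_j,\qquad w_j:=j^{-m-3}z_{p_j}.$$

Then $\|w_j\|_X\le Cj^{-2}$. Let $N_B$ be the set of those $f\in F_B$ for which there is no $n\in\mathbb N$ such that

$$f\pm n^{-1}j^{-2}w_j\in F_B\quad\text{for all }j\text{ and both signs.} \tag{4.3}$$

The set $N_B$ is Borel. It lies in the boundary of the closed set $F_B$, so it is nowhere dense.

To see that $N_B$ is Haar null, let $\xi_j$ be independent and uniformly distributed in $[-1,1]$. For an arbitrary $f_0\in X$, consider $f:=f_0+\sum_j\xi_jw_j$. By Lemma 4.3, $F_B$ meets each line parallel to $w_j$ in an interval. Conditioning on all coordinates except $\xi_j$, we get

$$\mathbb P\big(f\in F_B\text{ and }\{f-tw_j,\ f+tw_j\}\not\subset F_B\big)\le t,\quad\text{for }t>0 .$$

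Thus $\mathbb P(f\in N_B)\le n^{-1}\sum_jj^{-2}$ for every $n$, and this probability is zero.

Now let $f\in F_B\setminus N_B$. By (4.3) and Lemma 4.3,

$$|(p_j,Dv)|\le n\,j^{m+5}G(v).$$

Any $p\in C_c^\infty(B_{3\rho};\mathbb M)$ can be written as $p=\psi p=\sum_jc_jp_j$, with Fourier coefficients $|c_j|\le Cj^{-N/d}\|p\|_{C^N}$. For $N=d(m+7)$ we obtain (4.2), and Proposition 4.4 applies.

Exclude the union of the sets $N_B$ over the balls with rational center and radius. A compact set $K\subset\mathcal R^\circ$ is covered by finitely many rational balls $B_\rho$ with $B_{4\rho}\Subset\mathcal R^\circ$. The average of the corresponding multipliers has the required margin. The last claim follows from Theorem 3.2. $\square$

For the stagnant zones of a pipe, the pressure drop alone is a sufficient parameter.

**Corollary 4.6.** *Consider pipe flow with a constant force $f>0$, and let $Z$ be the largest open set in which $y=0$ a.e. For all but countably many values of $f$, $|Z\setminus\mathcal R_\gamma|\to0$ for every non-saturating $\Phi$.*

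*Proof.* If two forces satisfy $f_1\le f_2$, testing with $(y(f_1)-y(f_2))^+$ shows that $y(f_1)\le y(f_2)$. For a rational ball $B\Subset\Omega$, let $f_B$ be the supremum of the constants $f\ge0$ with $y(f)=0$ in $B$. Exclude these countably many values.

If $B\Subset Z$, then $f<f_B$. For $\|z\|_\infty<\min(f,f_B-f)$ we have, in $B$,

$$0\le y(f+z)\le y(f+\|z\|_\infty)=0 .$$

Lemma 4.3 now gives (4.2) with $N=1$. Apply Proposition 4.4 and Theorem 3.2. $\square$

Theorem 4.5 says nothing about $\mathcal R\setminus\mathcal R^\circ$. For the rational law of [1], which lies outside Assumption 2.4, this set can be included.

**Theorem 4.7.** *Let $g$ be constant, $k=0$ and $\Phi(s)=s/(1+s)$. For all $f\in X$ outside a Haar null set, $|\mathcal R_\gamma\triangle\mathcal R|\to0$.*

*Proof.* A Lipschitz map from a separable Banach space to a Hilbert space is Gateaux differentiable outside a Haar null set ([5], Chap. 6). Let $f$ be such a point for the map $f\mapsto y(f)$. This map is Lipschitz on $V^*$, and $X$ has dense image in $V^*$. Hence, for every $\ell\in V^*$,

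$$y(f+t\ell)+y(f-t\ell)-2y=o(t)\quad\text{in }H^1 .$$

Fix $q\in\mathcal Q$ and take $\ell(v):=\int_{\mathcal R}\langle q,Dv\rangle\,dx$. For $0\le t\le1$ we have $y(f-t\ell)=y$, with multiplier $(1-t\chi_{\mathcal R})q$. Therefore $y^t:=y(f+t\ell)$ satisfies $\ell(y^t)=\ell(y^t-y)=o(t)$.

For this law, $\eta_\gamma:=\eta(y_\gamma,q_\gamma)\le g|\Omega|/\gamma$. Let

$$J(z):=\int_\Omega\Big(\frac\mu2|Dz|^2+g|Dz|\Big)dx-(f,z-y_D).$$

Convexity and $(\mathcal S_\gamma)$ give $J(y_\gamma)\le J(y)+\eta_\gamma$. Since $y$ minimizes $J$ and $y^t$ minimizes $J-t\ell$,

$$t\,\ell(y_\gamma)\le J(y_\gamma)-J(y^t)+t\,\ell(y^t)\le\eta_\gamma+o(t^2).$$

Take $t=N\gamma^{-1/2}$, let $\gamma\to\infty$, and then let $N\to\infty$. Together with (2.1), this yields

$$g\int_{\mathcal R}|Dy_\gamma|\,dx\le\ell(y_\gamma)+\eta_\gamma\le o(\gamma^{-1/2}).$$

Finally, $\mathcal R_\gamma=\{|Dy_\gamma|\le t_\gamma\}$, where $\mu t_\gamma(1+\gamma t_\gamma)=g$. As $t_\gamma\sim(g/\mu\gamma)^{1/2}$, Chebyshev's inequality gives $|\mathcal R\setminus\mathcal R_\gamma|\to0$. Since $t_\gamma\to0$ and $y_\gamma\to y$, also $|\mathcal R_\gamma\setminus\mathcal R|\to0$. $\square$

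## 5. THE LOCAL REGULARIZATION IN PIPES

Throughout this section we consider the setting of [9]: pipe flow with $g$ constant, $k=0$ and $\Phi(s)=\min(1,s/g)$. We take $X=C^m(\overline\Omega)$ with $m\ge1$. The active and inactive sets are

$$\mathcal A_\gamma:=\{\gamma|\nabla y_\gamma|\ge g\},\qquad\mathcal I_\gamma:=\Omega\setminus\mathcal A_\gamma\supset\mathcal R_\gamma .$$

Since $-\mu\Delta y=f+\operatorname{div}q$ with $f$ and $q$ bounded, $y$ is Hölder continuous on $\overline\Omega$, with bounds locally uniform in $f$ ([16], Thm. 8.29). By Lemma 2.2, $f\mapsto y(f)$ is therefore continuous into $H^1(\Omega)\cap C(\overline\Omega)$.

**Lemma 5.1.** *For $f\in X$ we have $y\in H^2_{\rm loc}(\Omega)$. Suppose in addition that $f$ satisfies the conclusion of Theorem 4.5 and that $|\mathcal A_\gamma\cap\mathcal R^\circ|\to0$ along some sequence $\gamma\to\infty$. Then $\operatorname{curl}q^\dagger=0$ in $\mathcal R^\circ$.*

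*Proof.* The regularized law is Lipschitz and strongly monotone, so $y_\gamma\in H^2_{\rm loc}(\Omega)$ by difference quotients. We have $\partial_i\sigma_\gamma=A\nabla\partial_iy_\gamma$ a.e., where, with $n:=\nabla y_\gamma/|\nabla y_\gamma|$,

$$A=(\mu+\gamma)I\ \text{ on }\mathcal I_\gamma,\qquad A=\mu I+\frac{g}{|\nabla y_\gamma|}(I-n\otimes n)\ \text{ on }\mathcal A_\gamma .$$

Thus $\mu I\le A\le(\mu+\gamma)I$ and $\|A\|\,|\nabla y_\gamma|^2\le\mu|\nabla y_\gamma|^2+g|\nabla y_\gamma|$.

Differentiate the equation and test it with $\varphi^2\partial_iy_\gamma$, where $\varphi\in C_c^\infty(\Omega)$. The Cauchy–Schwarz inequality for the form $A$ gives

$$\sum_i\int_\Omega\varphi^2\langle A\nabla\partial_iy_\gamma,\nabla\partial_iy_\gamma\rangle\,dx\le C\int_{\operatorname{supp}\varphi}\big(|\nabla y_\gamma|+|\nabla y_\gamma|^2\big)\,dx, \tag{5.1}$$

with $C$ independent of $\gamma$. The right hand side is bounded, so $y\in H^2_{\rm loc}(\Omega)$.

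Under the additional hypotheses, let $\operatorname{supp}\varphi\subset\mathcal R^\circ$. By (2.2) and the stress margin, the right hand side of (5.1) is $O(1/\gamma)$. The left hand side is at least $(\mu+\gamma)^{-1}\|\varphi\nabla\sigma_\gamma\|_2^2$. Hence $\varphi\nabla\sigma_\gamma$ is bounded in $L^2$.

On $\mathcal I_\gamma$ we have $\sigma_\gamma=(\mu+\gamma)\nabla y_\gamma$, so $\operatorname{curl}\sigma_\gamma=0$ a.e. there. Along the given sequence,

$$\|\varphi\operatorname{curl}\sigma_\gamma\|_1\le C|\mathcal A_\gamma\cap\mathcal R^\circ|^{1/2}\to0 .$$

The claim follows from Theorem 3.1. $\square$

Next we describe the fastest plug. The force balance below goes back to [21], and the density argument is standard (cf. [19]).

**Lemma 5.2.** *Let $f\in X$, $M:=\max y>0$ and $E:=\{y=M\}$. There is a nonempty open set $\Pi\subset E$ such that*

$$|E\setminus\Pi|=0,\qquad\mathcal H^1(\partial\Pi)=\operatorname{Per}(\Pi),\qquad\int_\Pi f\,dx=g\operatorname{Per}(\Pi).$$

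*Proof.* The set $E$ is compact in $\Omega$. Put $F:=(f+\mu\Delta y)/g\in L^2_{\rm loc}(\Omega)$. Since $-\operatorname{div}q=gF$ and $|q|\le g$,

$$\int_UF\,dx\le\operatorname{Per}(U)\quad\text{for all measurable }U\Subset\Omega. \tag{5.2}$$

Test the equation with $(y-t)^+$, use the coarea formula, and differentiate in $t$. This gives equality in (5.2) for $E_t:=\{y>t\}$ and a.e. $t\in(0,M)$. The isoperimetric inequality $\operatorname{Per}(U)\ge2\sqrt{\pi|U|}$ then implies $\|F\|_{L^2(E_t)}\ge2\sqrt\pi$.

Let $t\uparrow M$. We find that $|E|>0$ and, by lower semicontinuity of the perimeter, that equality holds in (5.2) for $E$. Moreover, $F=f/g$ a.e. in $E$.

Let $\Gamma$ be the set of points $x$ such that $|B_r(x)\cap E|$ and $|B_r(x)\setminus E|$ are positive for all $r>0$. Fix $x\in\Gamma$, and consider radii so small that $B_r(x)\Subset\Omega$ and $\|F\|_{L^2(B_r(x))}\le\sqrt\pi$. Let $U_r$ be $B_r(x)\cap E$ or $B_r(x)\setminus E$, and put $b(r):=|U_r|$. Applying (5.2) to $E\setminus B_r(x)$ or $E\cup B_r(x)$, respectively, gives for a.e. $r$

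$$2\sqrt{\pi b(r)}\le\operatorname{Per}(U_r)\le2b'(r)+\int_{U_r}|F|\,dx\le2b'(r)+\sqrt{\pi b(r)} .$$

Hence $b(r)\ge\pi r^2/16$. So $\Gamma$ is the essential boundary of $E$, and $\mathcal H^1(\Gamma)=\operatorname{Per}(E)$ by Federer's theorem. Let $\Pi$ be the set of points having a neighborhood in which $E$ has full measure. Then $\Pi$ is open, agrees with $E$ up to a null set, and has boundary $\Gamma$. Since $E$ is closed, $\Pi\subset E$. $\square$

**Lemma 5.3.** *In the situation of Lemma 5.2, if $q\in\mathcal Q$ and $\operatorname{curl}q=0$ in $\Pi$, then $\int_Eq\,dx=0$.*

*Proof.* In $\Pi$ we also have $\operatorname{div}q=-f$, so $q\in C^1(\Pi)$. By [25], Theorem 1.1, a bounded open set with $\mathcal H^1(\partial\Pi)=\operatorname{Per}(\Pi)<\infty$ contains smooth open sets $\Pi_n\Subset\Pi$ with $|\Pi\setminus\Pi_n|\to0$ and $\operatorname{Per}(\Pi_n)\to\operatorname{Per}(\Pi)$. If $\nu$ is the inner unit normal of $\Pi_n$, then

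$$\int_{\partial\Pi_n}(g-\langle q,\nu\rangle)\,d\mathcal H^1=g\operatorname{Per}(\Pi_n)-\int_{\Pi_n}f\,dx\to0 .$$

Let $q^\perp$ be the rotation of $q$ by a right angle. From $|q|\le g$ we get $\langle q^\perp,\nu\rangle^2\le2g(g-\langle q,\nu\rangle)$. Since $\operatorname{div}q^\perp=0$ in $\Pi$,

$$\int_{\Pi_n}q^\perp\,dx=-\int_{\partial\Pi_n}x\,\langle q^\perp,\nu\rangle\,d\mathcal H^1\to0 .\qquad\square$$

**Theorem 5.4.** *Let $m\ge1$. For all $f\in C^m(\overline\Omega)$ outside a negligible set, either $y=0$ or*

$$\liminf_{\gamma\to\infty}|\mathcal A_\gamma\cap\mathcal R^\circ|>0 .$$

*In the second case, neither $\mathcal I_\gamma$ nor $\mathcal R_\gamma$ converges in measure to $\mathcal R$ along any sequence $\gamma\to\infty$.*

*Proof.* By the symmetry $f\mapsto-f$, it suffices to consider the open set $X_+$ of forces with $M=\max y>0$.

For $n\ge2$ put $\theta_n:=(y^+/M)^n$. Testing $(\mathcal S)$ with $x_i\theta_n$, we obtain for every $q\in\mathcal Q$

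$$\int_\Omega\theta_nq_i\,dx=(f,x_i\theta_n)-\mu(\nabla y,\nabla(x_i\theta_n))-g\int_\Omega x_i|\nabla\theta_n|\,dx. \tag{5.3}$$

The right hand side is a continuous function of $f\in X_+$, and $\theta_n\to\chi_E$ boundedly. Hence

$$\beta(f):=\int_Eq\,dx\in\mathbb R^2$$

is independent of the multiplier, and it is a Borel function on $X_+$.

For a rational ball $B\Subset\Omega$, consider the Borel set

$$N_B':=\{f\in X_+: y=M\text{ on }B\text{ and }\beta(f)=0\}.$$

Fix $p\in C_c^\infty(B;\mathbb R^2)$ with $\int_Bp\,dx\ne0$. Suppose that $f$ and $f+tz_p$ both belong to $N_B'$. By Lemma 4.3 they produce the same velocity. Since $\theta_n=1$ on $B$, (5.3) gives

$$0=\beta(f+tz_p)-\beta(f)=t\int_Bp\,dx,$$

so $t=0$. Thus $N_B'$ meets each line parallel to $z_p$ in at most one point. It is Haar null, as the uniform measure on the segment $[0,z_p]$ shows. It is meagre by the Kuratowski–Ulam theorem.

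Exclude all the sets $N_B'$ and the exceptional set of Theorem 4.5. Suppose that the lower limit vanishes for some remaining $f\in X_+$. Since $\Pi\subset\mathcal R^\circ$, Lemmas 5.1 and 5.3 give $\beta(f)=0$. But $\Pi$ contains a rational ball $B$, so $f\in N_B'$, a contradiction. $\square$

## 6. EXAMPLES

Consider pipe flow in the annulus $\Omega=\{1<r<2\}$, $r=|x|$, with $g=1$ and $k=0$. Given a smooth profile $s:[1,2]\to[-1,1]$, take $f:=-(rs)'/r$. Then $y=0$, with multiplier $s(r)e_r$, and $\mathcal R=\Omega$.

Let $L_\gamma$ be the inverse of the odd extension of $t\mapsto\mu t+\Phi(\gamma t)$. The regularized stress is $\sigma_\gamma=(s+c_\gamma/r)e_r$, where $c_\gamma$ is the zero of the strictly increasing function

$$\Lambda_\gamma(c):=\int_1^2L_\gamma\big(s(r)+c/r\big)\,dr .$$

### 6.1. Example 1

Let $s=1$ on an interval $I_+$ of positive length, and $s=-1$ on an interval $I_-$ of length greater than $1/2$. Then

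$$\Lambda_\gamma(0)\le(1-2|I_-|)L_\gamma(1)<0,$$

so $c_\gamma>0$. For every $\Phi$ and every $\gamma$, the ring $\{r\in I_+\}$ is computed as yielded. Hence the critical set cannot be omitted from Theorem 3.2, and the exceptional sets of Section 4.2 can be nonempty.

### 6.2. Example 2

Let $\omega:\mathbb R\to[-1,\frac12]$ be smooth, with $\omega(0)=-1$ and $\omega=\frac12$ outside $[-1,1]$. For small $\delta>0$ put $s(r):=\omega((r-\frac32)/\delta)$. The multiplier $(s+\frac1{4r})e_r$ has modulus at most $7/8$, so $|\mathcal C|=0$.

Set $\Phi^{-1}(1):=\sup_{t<1}\Phi^{-1}(t)$, and suppose that $T:=\int_{-1}^1\Phi^{-1}(|\omega|)\,dt$ is finite. Since $\gamma|L_\gamma(t)|\le\Phi^{-1}(|t|)$ for $|t|\le1$,

$$\gamma\Lambda_\gamma(0)\ge(1-2\delta)\,\gamma L_\gamma(\tfrac12)-\delta T .$$

Here $\gamma L_\gamma(\frac12)\to\Phi^{-1}(\frac12)>0$. For small $\delta$ and all large $\gamma$ we therefore have $c_\gamma<0$, and the set $\{s=-1\}$ is computed as yielded.

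If $\Phi$ is saturating, then $T$ is always finite and we may take $\omega=-1$ on an interval. So the second conclusion of Theorem 3.2 holds for all data if and only if $\Phi$ is not saturating.

For the Papanastasiou law, $\Phi^{-1}(t)=-\log(1-t)$. Then $T$ is finite if $0$ is the only minimum point of $\omega$ and $\omega''(0)>0$. A spurious yielded layer of vanishing area persists around the circle $r=3/2$. Hence the computed yield surfaces need not converge in the Hausdorff sense, even when a multiplier has a uniform margin.

### 6.3. Conclusions

- In steady creeping and pipe flows, the stresses of the Papanastasiou, Bercovier–Engelman and bi-viscosity models always converge.
- The first two models recover the rigid zone in measure whenever its volume is stable under uniformly small changes of the material. They recover its interior for almost every force.
- For almost every $C^1$ force producing a pipe flow, the bi-viscosity model misclassifies part of the plug, however far the path is followed.
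- Two questions remain open here: whether Theorem 4.5 extends from $\mathcal R^\circ$ to $\mathcal R$, and whether Corollary 4.6 extends to moving plugs.

## A. APPENDIX

*Proof of Proposition 4.4.* Fix $v\in V$ and put $I(s):=\int_{B_s}|Dv|\,dx$. We first show that

$$I(\rho)\le C_1G(v), \tag{A.1}$$

where $C_1$, like all constants below, is independent of $v$.

In $B$ we have $a(Dy)=0$. The functional $\varphi\mapsto(q,D\varphi)-(f,\varphi)$ is bounded on $W_0^{1,1}(B)$, because $q\in L^\infty$ and $f\in L^d$. In creeping flow it vanishes on solenoidal test fields. By the standard construction of the pressure ([14], Chap. III), there is $P\in L^{2d}(B)$ with

$$(q,D\varphi)=(f,\varphi)+(P,\operatorname{div}\varphi),\quad\text{for all }\varphi\in H_0^1(B)^d. \tag{A.2}$$

In pipe flow, (A.2) holds for scalar $\varphi$ without the pressure term.

Let $\rho\le s<t\le2\rho$. Choose a smooth cutoff $0\le\zeta\le1$ with $\zeta=1$ on $B_s$, $S:=\operatorname{supp}\zeta\subset B_{(s+t)/2}$ and $|\nabla\zeta|\le C/(t-s)$. For $0<\varepsilon\le\min(1,(t-s)/8)$, a subscript $\varepsilon$ denotes convolution with a nonnegative radial mollifier of radius $\varepsilon$. Put $w:=v-v_\varepsilon$. Since the integrand of $G$ is nonnegative, (4.2) gives

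$$
\begin{aligned}
g_0I(s)&\le G(v)+(\zeta q,Dv)\\
&=G(v)+((\zeta q)_\varepsilon,Dv)+(\zeta q,Dw)\\
&\le C\varepsilon^{-N}G(v)+(\zeta q,Dw).
\end{aligned}\tag{A.3}
$$

Take $\varphi=\zeta w$ in (A.2). In creeping flow $\operatorname{div}w=0$ on $S$, so in both problems

$$|(\zeta q,Dw)|\le\int_S\Big(|f|+\frac{C(1+|P|)}{t-s}\Big)|w|\,dx. \tag{A.4}$$

Let $d':=d/(d-1)$. The Korn–Poincaré inequality in $L^1$ ([27], Chap. II) states that for each ball $B'$ there is a rigid motion $R$ with

$$\|v-R\|_{L^{d'}(B')}\le C\|Dv\|_{L^1(B')},$$

where $C$ depends only on $d$. In pipe flow this is the Sobolev–Poincaré inequality, and $R$ is a constant.

Cover $S$ by balls of radius $\varepsilon$ whose doubles lie in $B_t$ and have bounded overlap. The mollifier reproduces affine functions, so on each ball $w=(v-R)-(v-R)_\varepsilon$, with $R$ chosen for the doubled ball. Summing the local estimates and interpolating, we get

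$$\|w\|_{L^{d'}(S)}\le CI(t),\qquad\|w\|_{L^1(S)}\le C\varepsilon I(t),\qquad\|w\|_{L^{(2d)'}(S)}\le C\varepsilon^{1/2}I(t).$$

Split $f$ into a bounded function and a function whose $L^d$ norm is so small that it contributes at most $g_0I(t)/4$ to (A.4). Then

$$|(\zeta q,Dw)|\le\Big(\frac{g_0}4+\frac{C\varepsilon^{1/2}}{t-s}\Big)I(t).$$

Choose $\varepsilon=c(t-s)^2$ with $c$ small. From (A.3),

$$I(s)\le\tfrac12I(t)+C(t-s)^{-2N}G(v),\qquad\rho\le s<t\le2\rho .$$

Since $I(2\rho)<\infty$, the standard iteration lemma ([17], Lem. 6.1) yields (A.1).

Put $\delta:=\min(1/C_1,g_0/2)$. Inequality (A.1) implies that

$$\int_{\mathcal R}\langle q,Dv\rangle\,dx\le\int_{\mathcal R}(g-\delta\chi_{B_\rho})|Dv|\,dx,\quad\text{for all }v\in V .$$

Apply the Hahn–Banach theorem to the subspace $\{Dv|_{\mathcal R}:v\in V\}$ of $L^1(\mathcal R;\mathbb M)$. We obtain $q'\in L^\infty(\mathcal R;\mathbb M)$ with

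$$|q'|\le g-\delta\chi_{B_\rho},\qquad\int_{\mathcal R}\langle q'-q,Dv\rangle\,dx=0\quad\text{for all }v\in V .$$

Extended by $q$ outside $\mathcal R$, the field $q'$ belongs to $\mathcal Q$. $\square$
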